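# Dimension Reduction with Low-Order MARS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimension-reduced MARS lowers the order of interaction in a multiple-index regression by projecting the covariates on directions computed from a preliminary MARS fit. Its theory requires that fit to be consistent, and hence to contain the high-order interactions which the projection is meant to remove. We determine how much interaction the preliminary fit really needs. For independent covariates with densities bounded above and below on intervals, we give an exact formula for the least order at which the fit determines a given $d$-dimensional reduction space for every link function. The formula involves the complex zeros of the moment generating functions of the covariates. The order is $d+1$ for almost every space, whatever the number $p$ of covariates, and can be as large as $p$ for exceptional spaces. For normal covariates, $d+1$ always suffices. The outer product of the gradients of a low-order fit can point almost orthogonally to the truth, but one further projection removes this bias exactly. The resulting two-stage estimate attains the $d$-dimensional nonparametric rate although its first stage is misspecified.

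## 1 Introduction

The multivariate adaptive regression spline (MARS; Friedman, 1991) approximates a regression function by sums of products of univariate linear splines. The number of factors allowed in a product is the order of interaction, denoted by $R$. With $p$ covariates and $K$ knots for each, there are of order $(pK)^R$ candidate products, so $R$ has to be kept small. The restriction can be severe even for simple functions. For example, $\exp(\beta^\top x)$ has interactions of order $p$ when no coefficient of $\beta$ vanishes.

Sufficient dimension reduction (SDR; Li, 1991; Cook and Li, 2002) offers a remedy. If the regression function depends on $d$ linear combinations of the covariates, order $d$ is enough once these are known. The dimension-reduced MARS (drMARS) of Liu, Li and Xia (2023) estimates the combinations from the outer product of gradients (Xia et al., 2002) of a preliminary MARS fit. Their Assumption 1(iv) requires the bias of the fitted gradient to vanish uniformly. This is possible only if the preliminary fit is allowed the full order of interaction of the regression function in the original coordinates. It is therefore natural to ask: *what order of interaction does MARS need in order to find the directions that remove the interactions?*

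This paper answers the question for independent bounded covariates and for normal covariates, which include the two designs simulated by Liu et al. (2023). In the first case we attach an explicit integer $r(V)$ to each subspace $V$, and prove that the least order which identifies $V$ for every link function is exactly $\min\{r(V)+1,p\}$. This equals $d+1$ for almost every $V$. Thus two-way interactions almost always determine a single-index model in any number of covariates. For normal covariates, $d+1$ suffices for every $V$. The outer product used by drMARS does not extract this information, and can be badly biased even when $R=p-1$. We correct it by projecting the fitted gradient on the functions of order $R-1$, and derive convergence rates for the corrected method.

The closest result we know of is that of Zhu et al. (2026), who show that the gradient outer product of an underfitted kernel regression can recover the SDR space. They consider polynomial links and Boolean covariates with $p\to\infty$. They assume that the space is incoherent and that the low-degree part of the link contains all the directions. For truncation by order of interaction, we determine when the analogue of the last assumption holds for all links, and our correction is exact for every $p$ without incoherence. Under normality, linear and quadratic fits have long been known to give directions in the SDR space (Brillinger, 1982; Li and Duan, 1989; Li, 1992), but they may miss it entirely. Chen et al. (2014) note that two instruments can locally identify a single-index model under a completeness assumption. Hoyt and Owen (2020) bound the mean order of interaction of ridge functions, and Kuskova et al. (2026) study whether the order itself is identified. Neither considers recovery of the indices.

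Several of our tools are borrowed. Weighted averages of gradients go back to Stoker (1986) and Hristache et al. (2001), and Zhu and Zeng (2006) integrate their outer products over a family of weights. Our main step is a uniqueness theorem for functions of $d$ indices with vanishing low-dimensional marginals (Lemma 2). For $p=2$, $d=1$ and uniform covariates, it reduces to the one-dimensional case of the local three squares theorem; see Gröchenig et al. (2000), whose proof also uses systems biorthogonal to exponentials.

Section 2 gives the identification results, and Section 3 the corrected estimate and its rates. Section 4 works out examples in closed form, and Section 5 concludes. The proofs are in an appendix. We write $|\cdot|$ for the Euclidean norm or the size of a set, $\|\cdot\|$ for the spectral norm, and $\|F\|_2^2=\mathsf E|F(X)|^2$. The gradient of $F$ is $F'$. For $S\subset\{1,\dots,p\}$, $x_S$ and $\mathbf B_S$ consist of the entries of $x$ and the rows of $\mathbf B$ indexed by $S$.

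## 2 Identification of SDR space via low-order MARS

Let $X=(X_1,\dots,X_p)^\top$ have support $\mathcal X$, and let $1\le d<p$. We consider the model

$$G(x)=\mathsf E(Y\mid X=x)=G_0(\mathbf B^\top x),\tag{1}$$

where the $p\times d$ matrix $\mathbf B$ has orthonormal columns and $G_0\in C^1(\mathbb R^d)$. Let $\mathcal M_d$ be the class of all such $G$ for which $G$ and $|G'|$ are square integrable. The SDR space is

$$\mathcal V(G)=\operatorname{span}\{G'(x):x\in\mathcal X\}\subset\operatorname{span}(\mathbf B).$$

Up to reflection of the factors, the MARS basis functions of order at most $R$ are

$$h_{S,t}(x)=\prod_{j\in S}(x_j-t_j)_+,\qquad |S|\le R.\tag{2}$$

Let $\mathcal H_R$ be the closed span of the square integrable functions of at most $R$ covariates, and let $P_R$ be the orthogonal projection on $\mathcal H_R$. We call $P_RG$ the *order-$R$ fit*. It determines the population least squares fit on any collection of MARS basis functions of order at most $R$.

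For a $d$-dimensional subspace $V$, let $R^*(V)$ be the least $R$ with the following property:

$$G,G^\dagger\in\mathcal M_d,\quad \mathcal V(G)=V,\quad P_RG^\dagger=P_RG\quad\Longrightarrow\quad\mathcal V(G^\dagger)=V.$$

Below this order, no procedure based on the fit can recover the SDR space for all links.

The gradient of $P_RG$ need not take values in $\mathcal V(G)$. We therefore project each of its coordinates once more, and put

$$g_R=P_{R-1}\big[(P_RG)'\big],\qquad \mathcal V_R(G)=\text{column space of }\mathsf E\big[g_R(X)g_R(X)^\top\big].$$

**Assumption 1.** *The covariates are independent. Each $X_j$ takes values in $[0,1]$ and has a density $f_j$ bounded away from zero and infinity there.*

**Remark 1.** Other intervals are covered by rescaling. No symmetry or smoothness of $f_j$ is required, and the linearity condition of inverse regression is not imposed.

Let $M_j(\zeta)=\mathsf E e^{\zeta X_j}$ for $\zeta\in\mathbb C$. We define the *resonance number* of $V$ by

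$$r(V)=\max_{z\in V+\mathrm iV}\ \big|\{j:M_j(z_j)=0\}\big|.\tag{3}$$

**Theorem 1.** *Let Assumption 1 hold, $G\in\mathcal M_d$ and $1\le R\le p$.*

*(i) We have $g_R=P_{R-1}G'$. In particular, $\mathcal V_R(G)\subset\mathcal V(G)$.*

*(ii) Let $V=\mathcal V(G)$ have dimension $d$. Then $\mathcal V_R(G)=V$ if $R>r(V)$. If the link is a polynomial, of any degree, the same holds for all $R>d$.*

**Remark 2.** By (i), the projected gradient never produces a false direction, however low the order. Part (ii) says when no direction is missed. A particular link may need less. For instance, order two recovers $\operatorname{span}(\mathbf B)$ from $G+\epsilon|\mathbf B^\top x|^2$ for all but finitely many $\epsilon$, since the relevant determinant is a nonzero polynomial in $\epsilon$. Our main result shows that the bound in (ii) cannot be improved by any method that is to work for all links.

**Theorem 2.** *Let Assumption 1 hold. For every $d$-dimensional subspace $V$,*

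$$R^*(V)=\min\{r(V)+1,\ p\}.\tag{4}$$

*If $\mathcal V(G)=V$, the fit of this order also determines $G$ within $\mathcal M_d$. Moreover $r(V)\ge d$, with equality for almost every $V$ under the uniform distribution on $d$-dimensional subspaces. Hence $R^*(V)\ge d+1$ for all $V$, and $R^*(V)=d+1$ for almost all $V$.*

**Remark 3.** If $M_j(z_j)=0$, the function $e^{z^\top x}$ is orthogonal to every function that does not involve $x_j$. A maximizer in (3) therefore gives a function of $\mathbf B^\top x$ that is invisible to every fit of order below $r(V)$. The main work in the proof is to show that no other function of $\mathbf B^\top x$ stays invisible for longer than these exponentials.

The normal moment generating function has no zeros, and for normal covariates there are no exceptional spaces.

**Theorem 3.** *(i) Let $X\sim\mathsf N(0,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma$ positive definite. Then Theorem 1(i) holds, with $(P_RG)'$ a weak gradient, and $\mathcal V_R(G)=\mathcal V(G)$ for all $G\in\mathcal M_d$ and $R>d$. Furthermore, $\max_VR^*(V)=d+1$.*

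*(ii) Let the covariates be independent with a common non-normal density, and let $\mathsf E\exp(aX_1^2)<\infty$ for some $a>0$. Then $R^*(V)=p$ for the line $V$ spanned by $(1,\dots,1)^\top$.*

**Remark 4.** For independent covariates with a common sub-Gaussian density, the order needed to identify all single-index models is thus either $2$ or $p$. When $p\ge3$, the first case characterizes the normal distribution.

## 3 Dimension-reduced MARS with a low-order first stage

Let $(Y^{(i)},X^{(i)})$, $i=1,\dots,n$, be the observations. Let $\mathcal S_{K,R}$ be the span of the functions (2) with knots in $\{0,1/K,\dots,(K-1)/K\}$, and let $\widetilde G$ be a least squares fit in $\mathcal S_{K,R}$. By Theorem 1(i), the fitted gradient should be used only through its inner products with functions of order $R-1$. We take these to be the MARS basis functions and integrate over their knots:

$$\widetilde\mu(S,t)=\frac1n\sum_{i=1}^n\widetilde G'(X^{(i)})h_{S,t}(X^{(i)}),\qquad
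\widetilde{\boldsymbol\Gamma}=\sum_{|S|=R-1}\int_{[0,1]^S}\widetilde\mu(S,t)\widetilde\mu(S,t)^\top dt.\tag{5}$$

Let $\boldsymbol\Gamma$ be defined in the same way from $\mu(S,t)=\mathsf E[G'(X)h_{S,t}(X)]$. Let $\widetilde{\mathbf B}$ consist of $d$ leading orthonormal eigenvectors of $\widetilde{\boldsymbol\Gamma}$.

The integral in (5) is explicit. With $k(a,b)=(a\wedge b)^2\{3(a\vee b)-a\wedge b\}/6$,

$$\widetilde{\boldsymbol\Gamma}=\frac1{n^2}\sum_{i,l=1}^n\Big\{\sum_{|S|=R-1}\prod_{j\in S}k\big(X^{(i)}_j,X^{(l)}_j\big)\Big\}\,\widetilde G'(X^{(i)})\widetilde G'(X^{(l)})^\top .$$

The correction thus needs no new tuning parameter and no knowledge of the densities.

**Assumption 2.** *(i) The observations are independent copies of $(Y,X)$, and $\mathsf{Var}(Y\mid X)\le\sigma^2$.*

*(ii) Each $f_j$ is Lipschitz on $[0,1]$, $G_0\in C^2(\mathbb R^d)$, and $V=\mathcal V(G)$ has dimension $d$.*

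*(iii) The model is fixed, $2\le R\le p$, and $K\asymp n^{1/(R+3)}$.*

**Remark 5.** No condition is placed on $G-P_RG$. In general $\widetilde G$ is inconsistent for $G$, and $\widetilde G'$ is inconsistent for $G'$.

**Theorem 4.** *Let Assumptions 1 and 2 hold. The column space of $\boldsymbol\Gamma$ is $\mathcal V_R(G)$, and*

$$\|\widetilde{\boldsymbol\Gamma}-\boldsymbol\Gamma\|=O_P\big(n^{-2/(R+3)}\big).$$

*If $R>r(V)$, or if $R>d$ and the link is a polynomial, there is a random orthogonal matrix $\mathbf Q$ such that $\|\widetilde{\mathbf B}-\mathbf B\mathbf Q\|=O_P(n^{-2/(R+3)})$.*

For the second stage we use further observations $i=n+1,\dots,2n$. Let $\widehat G_0$ be a least squares fit of $Y^{(i)}$ on $\widetilde{\mathbf B}^\top X^{(i)}$ by tensor products of linear splines on $[-\sqrt p,\sqrt p]^d$, with $K$ equal intervals on each axis.

**Theorem 5.** *Let Assumptions 1 and 2 hold with $R=d+1$. If $r(V)=d$, or if the link is a polynomial, then*

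$$\frac1n\sum_{i=n+1}^{2n}\big[\widehat G_0(\widetilde{\mathbf B}^\top X^{(i)})-G(X^{(i)})\big]^2=O_P\big(n^{-4/(d+4)}\big).$$

**Remark 6.** This is the optimal rate for a twice differentiable function of $d$ known covariates (Stone, 1982). It is the mean square version of the rate anticipated in Remark 5 of Liu et al. (2023). Here it is attained, for almost every $V$ and every $C^2$ link, without any product of more than $d+1$ splines. The constants depend on $p$ and $G$, in particular through the $d$-th eigenvalue of $\boldsymbol\Gamma$, and no uniformity near exceptional spaces is claimed. Theorems 4 and 5 concern least squares on all the candidate basis functions; they do not cover stepwise selection.

## 4 Examples

In this section $X$ is uniform on $[-1,1]^p$. The zeros of $M_j$ are then the nonzero integer multiples of $\pi\mathrm i$. Hence $r(V)$ is the largest number of nonzero integer coordinates of a vector in $V$. For a single index $\beta$, it is the largest number of nonzero coefficients whose ratios are all rational. For $p\ge5$, Theorem 2 gives the following values.

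| Direction of $\beta$ | $r(V)$ | $R^*(V)$ |
|---|---|---|
| $(1,\sqrt2,\sqrt3,\sqrt5,0,\dots,0)$ | 1 | 2 |
| $(1,2,\sqrt3,\sqrt5,0,\dots,0)$ | 2 | 3 |
| $(1,2,3,\sqrt5,0,\dots,0)$ | 3 | 4 |
| $(1,2,3,5,0,\dots,0)$ | 4 | 5 |

Polynomial links never need more than order $d+1$, but they can need that much. The two functions $x_1\cdots x_{d-1}(x_d\pm x_{d+1})^2$ have different SDR spaces and the same order-$d$ fit.

We next examine the uncorrected matrix

$$\boldsymbol\Sigma_R(G)=\mathsf E\big[(P_RG)'(X)\,(P_RG)'(X)^\top\big],$$

which is the population version of the matrix in drMARS when all terms of order at most $R$ are fitted. Take $p=3$ and $G(x)=(\beta^\top x)^3$, with $c=6\beta_1\beta_2\beta_3\ne0$. Then $P_2G=G-cx_1x_2x_3$, so

$$(P_2G)'(x)=3(\beta^\top x)^2\beta-c\,(x_2x_3,\ x_1x_3,\ x_1x_2)^\top .$$

The projection $P_1$ removes the last term. If that term is kept, then with $\gamma=(\beta_2\beta_3,\beta_1\beta_3,\beta_1\beta_2)^\top$,

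$$\boldsymbol\Sigma_2(G)=9\,\mathsf E(\beta^\top X)^4\,\beta\beta^\top-\frac{2c}{3}(\beta\gamma^\top+\gamma\beta^\top)+\frac{c^2}{9}\mathbf I .$$

So $\beta$ is an eigenvector only when $|\beta_1|=|\beta_2|=|\beta_3|$. For other links the bias can be almost as large as possible.

**Proposition 1.** *Let $1\le R<p$, and let $\beta$ be a unit vector whose coordinates are linearly independent over the rationals. For any set $S$ of size $R$, let $\beta^S$ be $\beta$ with the coordinates outside $S$ set to zero. There is a sequence $\lambda\to\infty$ along which the leading eigenvector of $\boldsymbol\Sigma_R(\cos(\lambda\beta^\top x))$ converges, up to sign, to $\beta^S/|\beta^S|$.*

The cosine of the limiting angle with $\beta$ is $|\beta^S|$. It is at most $\sqrt{R/p}$ when $S$ indexes the smallest coefficients in absolute value. It can be arbitrarily close to zero even for $R=p-1$. All these directions have resonance number one, so the corrected estimate of order two is consistent for each of these models.

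## 5 Conclusion

The order of interaction needed to find an SDR space is usually far below the order needed to fit the regression function. For independent bounded covariates it is given by (4) and is almost always $d+1$, and for normal covariates it never exceeds $d+1$. To use a fit of such low order, one should average its gradient against functions of one order less before forming the outer product.

Two questions remain open here. We do not know whether order $d+1$ suffices for almost every space under general dependence among the covariates. It would also be useful to have rates for a first stage with stepwise selection and growing $p$.

## Appendix: Proofs of the theorems

The letter $C$ stands for constants that do not depend on $n$, $K$ or the knots $t$. For independent covariates, let $E_j$ denote integration over $x_j$ against $f_j$. The decomposition of Hoeffding (1948) gives

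$$P_R=\sum_{|T|\le R}\Delta_T,\qquad \Delta_T=\prod_{j\in T}(1-E_j)\prod_{j\notin T}E_j,\tag{A.1}$$

where the $\Delta_T$ are mutually orthogonal projections that sum to the identity. Also, $P_Ru=0$ if and only if $\mathsf E[u(X)\mid X_S]=0$ for all $|S|\le R$.

We use three classical results.

* **Krein's theorem** (Rosenblum and Rovnyak, 1994, Chapter 6). Let $\Phi\not\equiv0$ be entire, and a quotient of bounded holomorphic functions in each of the half-planes $\operatorname{Re}\lambda>0$ and $\operatorname{Re}\lambda<0$. Then $\Phi$ is of exponential type $\max_\pm\limsup_{y\to+\infty}y^{-1}\log|\Phi(\pm y)|$.
* **The Phragmén–Lindelöf theorem** (Levin, 1996). An entire function of exponential type zero that is bounded on a line is constant.
* **Titchmarsh's theorem** (1926). If the convolution of $\psi_1,\psi_2\in L^1(0,1)$ vanishes on $(0,1)$, then $\psi_1$ and $\psi_2$ vanish almost everywhere on intervals $(0,a_1)$ and $(0,a_2)$ with $a_1+a_2\ge1$.

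Fix one covariate satisfying Assumption 1 and drop its index. Let $L^2_0$ be the complex space of its square integrable functions with mean zero. Let $J\psi$ be the antiderivative of $\psi$ that has mean zero, and let $Z$ be the zero set of $M$. The set $Z$ is countable and contains no real number.

The operator $J$ is compact on $L^2_0$. An eigenfunction with eigenvalue $1/\zeta$ must be a multiple of $e^{\zeta x}$, and this function has mean zero exactly when $\zeta\in Z$. The nonzero spectrum of $J$ is therefore $\{1/\zeta:\zeta\in Z\}$. Let $\mathcal R_\zeta$ be the Riesz projection at $1/\zeta$. It has finite rank and commutes with $J$, and $J-1/\zeta$ is nilpotent on its range.

The first lemma is a completeness statement of a classical type (compare Young, 1981). We prove it in the form needed.

**Lemma 1.** *If $\psi\in L_0^2$ and $\mathcal R_\zeta\psi=0$ for every $\zeta\in Z$, then $\psi=0$. In particular, $Z$ is infinite.*

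**Proof of Lemma 1.** By hypothesis, all singularities of $\lambda\mapsto(1-\lambda J)^{-1}\psi$ are removable. Put $\phi_\lambda=J(1-\lambda J)^{-1}\psi$. Since $\eta\mapsto(J\eta)(0)$ is a bounded functional, $\Phi(\lambda)=-\phi_\lambda(0)$ is entire. We have $\phi_\lambda'=\lambda\phi_\lambda+\psi$, so

$$\phi_\lambda(x)=-\Phi(\lambda)e^{\lambda x}+\int_0^xe^{\lambda s}\psi(x-s)\,ds .$$

As $\phi_\lambda$ has mean zero,

$$\Phi(\lambda)\int_0^1e^{\lambda s}f(s)\,ds=\int_0^1e^{\lambda s}\rho(s)\,ds,\qquad \rho(s)=\int_s^1f(x)\psi(x-s)\,dx.\tag{A.2}$$

The Cauchy–Schwarz inequality and the two bounds on $f$ give $|\rho(s)|\le C(1-s)^{1/2}f(s)$. Thus, for real $\lambda$,

$$|\Phi(\lambda)|\le C\,\frac{\int_0^1(1-s)^{1/2}e^{\lambda s}f(s)\,ds}{\int_0^1e^{\lambda s}f(s)\,ds}.$$

Hence $\Phi$ is bounded on the real line and tends to zero at $+\infty$.

Both Laplace transforms in (A.2) are bounded for $\operatorname{Re}\lambda<0$. After multiplication by $e^{-\lambda}$, both are bounded for $\operatorname{Re}\lambda>0$. By Krein's theorem $\Phi$ has exponential type zero, so it is constant, and the constant is zero. Then (A.2) shows that the continuous function $\rho$ vanishes. Now

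$$\rho(1-y)=\int_0^yf\big(1-(y-s)\big)\psi(s)\,ds,\qquad 0<y<1,$$

and $f>0$, so Titchmarsh's theorem gives $\psi=0$. Finally, finitely many projections of finite rank cannot separate the points of $L_0^2$, so $Z$ is infinite. $\square$

**Lemma 2.** *Let Assumption 1 hold, $V=\operatorname{span}(\mathbf B)$, and $u(x)=u_0(\mathbf B^\top x)$ with $u_0$ continuous on $\mathbb R^d$. If $P_{r(V)}u=0$, then $u=0$ on $\mathcal X$. If $u_0$ is a polynomial, $P_du=0$ suffices.*

**Proof of Lemma 2.** Suppose that $u\ne0$. Let $T$ be minimal, under inclusion, among the sets for which $u_T=\mathsf E[u(X)\mid X_T]$ is nonzero. We must show that $|T|\le r(V)$, and that $|T|\le d$ in the polynomial case. We may assume that $T$ is not empty.

By minimality, $E_ju_T=0$ for each $j\in T$. So $u_T$ lies in the tensor product of the spaces $L_0^2$ of the covariates in $T$. By independence, $u_T$ is a continuous function of $\mathbf B_T^\top x_T$.

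For $v\in\mathbb R^T$ put

$$D_v=\sum_{j\in T}v_j\prod_{k\in T\setminus\{j\}}J_k ,$$

where $J_k$ acts on $x_k$. We claim that

$$D_vu_T=0\quad\text{whenever }\mathbf B_T^\top v=0.\tag{A.3}$$

Indeed, a smooth function $F$ of $\mathbf B_T^\top x_T$ satisfies $\sum_jv_j\partial_jF=0$. Apply $\prod_{k\in T}J_k$ and use $J_j\partial_j=1-E_j$ to obtain

$$\sum_{j\in T}v_j\Big(\prod_{k\in T\setminus\{j\}}J_k\Big)(1-E_j)F=0 .$$

The operators here are bounded, so by uniform approximation the identity holds for $F=u_T$. Since $E_ju_T=0$, this is (A.3).

Next, there is $\zeta\in\prod_{j\in T}Z_j$ such that

$$w=\Big(\prod_{j\in T}\mathcal R_{j,\zeta_j}\Big)u_T\ne0 .$$

To see this, expand $u_T$ in an orthonormal basis of the product of all factors but one. Some coefficient is a nonzero function of the remaining variable, and by Lemma 1 some Riesz projection in that variable does not annihilate it. Apply that projection, and repeat for each of the other variables.

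The product of projections commutes with $D_v$. On its finite-dimensional range, the operators $J_j-1/\zeta_j$ commute and are nilpotent. There $D_v$ is the scalar $v^\top\zeta/\prod_{j\in T}\zeta_j$ plus a nilpotent operator. If $\mathbf B_T^\top v=0$, then $D_vw=0$ by (A.3), and hence $v^\top\zeta=0$. It follows that $\zeta=\mathbf B_Ta$ for some $a\in\mathbb C^d$. The vector $z=\mathbf Ba$ belongs to $V+\mathrm iV$ and has $M_j(z_j)=0$ for all $j\in T$. Therefore $|T|\le r(V)$.

Now let $u_0$ be a polynomial. The functions $J_j^m(x_j-\mathsf EX_j)$, $m\ge0$, have degrees $1,2,\dots$ and form a basis of the polynomials in $x_j$ with mean zero. So

$$u_T=q\big((J_j)_{j\in T}\big)\prod_{j\in T}(x_j-\mathsf EX_j)$$

for a unique polynomial $q\ne0$. Equation (A.3) says that the product of $q(s)$ and $\sum_jv_j\prod_{k\ne j}s_k$ is the zero polynomial, which forces $v=0$. The rows of $\mathbf B_T$ are thus linearly independent, and $|T|\le d$. $\square$

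**Proof of Theorem 1.** Each $\Delta_TG$ is continuously differentiable. Let $|T|>R$ and $|S|\le R-1$, and fix $j$. There is an index $k\in T\setminus(S\cup\{j\})$, and

$$E_k\partial_j\Delta_TG=\partial_jE_k\Delta_TG=0 .$$

Hence $\mathsf E[\partial_j\Delta_TG(X)\mid X_S]=0$. Summing over $|T|>R$ gives $P_{R-1}(G-P_RG)'=0$, which is the identity in (i). Consequently,

$$w\perp\mathcal V_R(G)\quad\Longleftrightarrow\quad P_{R-1}(w^\top G')=0.\tag{A.4}$$

Every $w\perp\mathcal V(G)$ satisfies this condition, which proves the inclusion.

For (ii), note that $V=\operatorname{span}(\mathbf B)$ and that $w^\top G'$ is a continuous function of $\mathbf B^\top x$. It is a polynomial if the link is. If $w\perp\mathcal V_R(G)$, then (A.4) and Lemma 2 give $w^\top G'=0$, so $w\perp V$. $\square$

**Proof of Theorem 2.** Write $r=r(V)$.

*Upper bound.* Order $p$ suffices because $P_p$ is the identity. Let $R=r+1\le p$, $\mathcal V(G)=V$ and $P_RG^\dagger=P_RG$. By Theorem 1,

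$$V=\mathcal V_R(G)=\mathcal V_R(G^\dagger)\subset\mathcal V(G^\dagger).$$

The last space lies in the span of the $d$ indices of $G^\dagger$, so both it and that span equal $V$. Then $G-G^\dagger$ is a continuous function of $\mathbf B^\top x$ with zero order-$R$ fit, and it vanishes by Lemma 2.

*Lower bound.* Since a fit determines all fits of lower order, it is enough to show that order $\min\{r,p-1\}$ fails. Some $d$ coordinates of a vector in $V+\mathrm iV$ can be prescribed freely, and each $Z_j$ is nonempty. Thus $r\ge d\ge1$.

Let $z$ attain the maximum in (3), and put $T=\{j:M_j(z_j)=0\}$. Let $U_z=\operatorname{span}(\operatorname{Re}z,\operatorname{Im}z)$ and $W=V\cap U_z^\perp$, and let $\boldsymbol\Pi_W$ be the orthogonal projection on $W$. Define

$$F_z(x)=\frac{e^{z^\top x}}{\prod_{j\notin T}M_j(z_j)},\qquad G_z(x)=\operatorname{Re}F_z(x)+|\boldsymbol\Pi_Wx|^2 .$$

The vectors $z$, $\bar z$ and $0$ are distinct. So $e^{z^\top x}$, $e^{\bar z^\top x}$ and the coordinate functions are linearly independent on $\mathcal X$. For real $w$, it follows that $w^\top G_z'=0$ exactly when $w^\top z=0$ and $\boldsymbol\Pi_Ww=0$. Therefore

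$$\mathcal V(G_z)=U_z+W.\tag{A.5}$$

This space is $V$, and $G_z\in\mathcal M_d$. By (A.1),

$$\Delta_SF_z=0\ \text{ unless }S\supset T,\qquad \Delta_TF_z=\exp(z_T^\top x_T).\tag{A.6}$$

If $r=p$, then $G_z$ has the same order-$(p-1)$ fit as $|\boldsymbol\Pi_Wx|^2$, whose SDR space is $W\ne V$.

If $r<p$, choose $l\in T$ and $k\notin T$. The coordinate vector $e_k$ is not in $V$, since otherwise we could move $z_k$ into $Z_k$ and enlarge $T$. Put

$$z^\dagger=(\mathbf I+\epsilon e_ke_l^\top)z,$$

with a real $\epsilon\ne0$ so small that $M_k(z_k^\dagger)\ne0$. Define $G_{z^\dagger}$ with the same $T$ and $W$. The matrix above is real, so $\dim U_{z^\dagger}\le\dim U_z$ and $G_{z^\dagger}\in\mathcal M_d$. Both (A.5) and (A.6) hold for $z^\dagger$. As $z^\dagger_T=z_T$, we get $P_rG_{z^\dagger}=P_rG_z$. But $\mathcal V(G_{z^\dagger})$ contains $\operatorname{Im}z+\epsilon(\operatorname{Im}z_l)e_k$, which is not in $V$ because $z_l$ is not real. This proves (4).

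*Almost every space.* Let $V$ be spanned by a $p\times d$ matrix $\mathbf A$ with independent standard normal entries, so that $V$ is uniformly distributed. If $r(V)>d$, there are a set $T$ of size $d+1$ and a point $\zeta\in\prod_{j\in T}Z_j$ with $\det(\mathbf A_T,\operatorname{Im}\zeta)=0$. Since $\operatorname{Im}\zeta\ne0$, this determinant is a nonzero polynomial in $\mathbf A$. There are countably many pairs $(T,\zeta)$, so the event has probability zero. $\square$

**Proof of Theorem 3.** (i) The Mehler operators $F\mapsto\mathsf EF(sx+\sqrt{1-s^2}X)$, $0<s<1$, are self-adjoint and leave $\mathcal H_R$ invariant. So $P_R$ commutes with them, and with the projections on their eigenspaces, the Wiener chaoses. A square integrable function with chaos components $F_m$ has a square integrable weak gradient if and only if $\sum_mm\|F_m\|_2^2<\infty$ (Nualart, 2006, Section 1.2). Hence $P_RG$ has such a gradient.

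Let $F=G-P_RG$, and let $\phi$ be a polynomial in at most $R-1$ covariates. Gaussian integration by parts gives

$$\mathsf E[\phi\,\partial_jF]=\mathsf E\big[F\,\{(\boldsymbol\Sigma^{-1}X)_j\phi-\partial_j\phi\}\big]=0,$$

because the function in braces belongs to $\mathcal H_R$. Such polynomials span a dense subspace of $\mathcal H_{R-1}$. This proves Theorem 1(i) and (A.4) for normal covariates.

In place of Lemma 2 we use the usual completeness argument for normal families. Put $U=\mathbf B^\top X$ and choose $S$ of size $d$ with $(\boldsymbol\Sigma\mathbf B)_S$ invertible. Then $X_S=\mathbf AU+N$, where $\mathbf A$ is invertible and $N$ is normal and independent of $U$. If $u_0(U)$ is square integrable and orthogonal to $\mathcal H_d$, then for all $t\in\mathbb R^d$,

$$0=\mathsf E\big[u_0(U)e^{t^\top X_S}\big]=\mathsf E\big[e^{t^\top N}\big]\,\mathsf E\big[u_0(U)e^{t^\top\mathbf AU}\big].$$

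Uniqueness of Laplace transforms gives $u_0(U)=0$. As in the previous two proofs, $\mathcal V_R(G)=\mathcal V(G)$ for $R>d$, and $R^*(V)\le d+1$.

For sharpness, let $\varphi$ be the density of $X$, put $\xi=\boldsymbol\Sigma^{-1}x$, and define

$$G_\pm=\varphi^{-1}\,\partial_1\cdots\partial_{d-1}(\partial_d\pm\partial_{d+1})^2\varphi .$$

This is a polynomial in the $d$ linear forms $\xi_1,\dots,\xi_{d-1},\xi_d\pm\xi_{d+1}$. Up to sign, its term of highest degree is $\xi_1\cdots\xi_{d-1}(\xi_d\pm\xi_{d+1})^2$. So $\mathcal V(G_\pm)$ is spanned by the coefficient vectors of these forms, and the two spaces are distinct and $d$-dimensional. However, $G_+-G_-=4\varphi^{-1}\partial_1\cdots\partial_{d+1}\varphi$ is orthogonal to any function of $d$ covariates, as is seen by integrating first over one of $x_1,\dots,x_{d+1}$ that the function omits.

(ii) The common moment generating function $M$ is entire and satisfies $|M(\zeta)|\le Ce^{C|\zeta|^2}$. If it had no zeros, Hadamard's factorization theorem would make it the exponential of a quadratic, and the density would be normal. Let $M(\zeta)=0$ and $G(x)=\operatorname{Re}\exp\{\zeta(x_1+\dots+x_p)\}$. Then $G\in\mathcal M_1$ and $\mathcal V(G)=V$, while $P_{p-1}G=0$ by (A.1). Take $G^\dagger=0$. $\square$

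**Proof of Theorem 4.** For fixed $S$, the functions $h_{S,t}$ span a dense subspace of the square integrable functions of $X_S$, and $\mu(S,t)$ is continuous in $t$. Thus $w^\top\boldsymbol\Gamma w=0$ if and only if $P_{R-1}(w^\top G')=0$. By (A.4), the column space of $\boldsymbol\Gamma$ is $\mathcal V_R(G)$.

*Spline bounds.* For $s\in\mathcal S_{K,R}$ and $y\in\{0,1\}$,

$$\|s\|_\infty\le CK^{R/2}\|s\|_2,\qquad\|\partial_js\|_2\le CK\|s\|_2,\qquad\big\|s|_{x_j=y}\big\|_2\le CK^{1/2}\|s\|_2.\tag{A.7}$$

The last two follow from the corresponding inequalities for a linear function on an interval of length $1/K$. For the first, each $\Delta_Ts$ depends on at most $R$ variables, is multilinear on cells of side $1/K$, and has norm at most $\|s\|_2$.

Let $G_K$ be the orthogonal projection of $G$ on $\mathcal S_{K,R}$. We claim that

$$\|G_K-P_RG\|_\infty\le CK^{-2},\qquad\|\partial_jG_K\|_2\le C.\tag{A.8}$$

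Let $\Pi_j$ be the $L^2(f_j)$ projection on the linear splines in $x_j$. The Gram matrix of the hat functions, multiplied by $K$, is tridiagonal with eigenvalues bounded away from zero and infinity. The entries of its inverse therefore decay geometrically away from the diagonal, uniformly in $K$ (Demko et al., 1984). So $\Pi_j$ is uniformly bounded in the supremum norm, and comparison with linear interpolation gives $\|G-\Pi_jG\|_\infty\le CK^{-2}$.

Since $\Pi_jE_j=E_j\Pi_j=E_j$, the projections $P_R$ and $\Pi_1\cdots\Pi_p$ commute, and $G_K=P_R\Pi_1\cdots\Pi_pG$. By (A.1), $P_R$ is bounded in the supremum norm, and telescoping gives the first part of (A.8). The multilinear interpolant of $P_RG$ belongs to $\mathcal S_{K,R}$, has bounded gradient, and is within $CK^{-2}$ of $G_K$. The second part then follows from (A.7).

*The least squares coefficients.* Let $b(x)$ be the vector of an orthonormal basis of $\mathcal S_{K,R}$. Its dimension is at most $CK^R$, and $|b(x)|^2\le CK^R$ by (A.7). Put

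$$\boldsymbol\Omega_n=\frac1n\sum_{i=1}^nb(X^{(i)})b(X^{(i)})^\top,\qquad \eta=\frac1n\sum_{i=1}^nb(X^{(i)})\big\{Y^{(i)}-G_K(X^{(i)})\big\}.$$

The matrix Bernstein inequality (Tropp, 2012) gives $\mathsf P(\|\boldsymbol\Omega_n-\mathbf I\|>1/2)\le CK^R\exp\{-n/(CK^R)\}\to0$. The summands of $\eta$ have mean zero by the definition of $G_K$, and $\mathsf E[\{Y-G_K(X)\}^2\mid X]\le C$. Hence, with probability tending to one, $\widetilde G-G_K=b^\top\delta$, where

$$\delta=\boldsymbol\Omega_n^{-1}\eta=\eta+(\mathbf I-\boldsymbol\Omega_n)\delta,\qquad|\delta|=O_P\big((K^R/n)^{1/2}\big).\tag{A.9}$$

*The weighted gradients.* Fix $j$, $S$ and $t$. For Lipschitz $F$, let $L(F)=\mathsf E[h_{S,t}(X)\partial_jF(X)]$, and let $L_n(F)$ be the corresponding sample mean. Since $h_{S,t}f_j$ is Lipschitz uniformly in $t$, integration by parts in $x_j$ gives

$$|L(F)|\le C\Big(\|F\|_2+\big\|F|_{x_j=0}\big\|_2+\big\|F|_{x_j=1}\big\|_2\Big).\tag{A.10}$$

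Let $a=L(b)$ and $a_n=L_n(b)$, taken coordinatewise. By (A.7) and (A.10), $|a|\le CK^{1/2}$. Theorem 1(i) gives $\mu_j(S,t)=L(P_RG)$. Therefore

$$\widetilde\mu_j-\mu_j=L(G_K-P_RG)+(L_n-L)(G_K)+a^\top\eta+\{(\mathbf I-\boldsymbol\Omega_n)a\}^\top\delta+(a_n-a)^\top\delta .$$

The first term is at most $CK^{-2}$ in absolute value, by (A.8) and (A.10). For the others we have, uniformly in $t$,

$$\mathsf E\{(L_n-L)(G_K)\}^2\le\frac Cn,\qquad\mathsf E(a^\top\eta)^2\le\frac{C|a|^2}n\le\frac{CK}n,$$

$$\mathsf E|(\mathbf I-\boldsymbol\Omega_n)a|^2\le\frac{\mathsf E[|b|^2(a^\top b)^2]}n\le\frac{CK^{R+1}}n,\qquad\mathsf E|a_n-a|^2\le\frac{\mathsf E|\partial_jb|^2}n\le\frac{CK^{R+2}}n .$$

Integrate these bounds over $t$ and apply Markov's inequality. As $\delta$ does not depend on $t$, (A.9) shows that the $L^2(dt)$ norm of $\widetilde\mu_j-\mu_j$ is

$$O_P\big(K^{-2}+(K/n)^{1/2}+K^{R+1}/n\big)=O_P(K^{-2}),$$

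where we used $n\asymp K^{R+3}$ and $R\ge2$. Since $\mu$ is bounded, the Cauchy–Schwarz inequality gives the same rate for $\|\widetilde{\boldsymbol\Gamma}-\boldsymbol\Gamma\|$.

Under either of the further conditions, Theorem 1(ii) shows that $\boldsymbol\Gamma$ has column space $V$. Its $d$-th eigenvalue $\lambda_d$ is then positive and the next is zero. The Davis–Kahan theorem (Yu et al., 2015, Theorem 2) gives an orthogonal $\mathbf Q$ with $\|\widetilde{\mathbf B}-\mathbf B\mathbf Q\|\le2^{3/2}d^{1/2}\|\widetilde{\boldsymbol\Gamma}-\boldsymbol\Gamma\|/\lambda_d$. $\square$

**Proof of Theorem 5.** The argument is standard once Theorem 4 is available (compare Klock et al., 2021). Let $s$ be the multilinear interpolant of $u\mapsto G_0(\mathbf Qu)$ on the second-stage grid. Since $\mathbf Q\widetilde{\mathbf B}^\top-\mathbf B^\top=\mathbf Q(\widetilde{\mathbf B}-\mathbf B\mathbf Q)^\top$,

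$$\sup_{x\in\mathcal X}|s(\widetilde{\mathbf B}^\top x)-G(x)|\le C\big(K^{-2}+\|\widetilde{\mathbf B}-\mathbf B\mathbf Q\|\big).$$

Condition on the first sample and on the covariates of the second. The fitted values are the orthogonal projection of the responses on a fixed space of dimension at most $(K+1)^d$. The conditional expectation of the mean squared error is therefore at most

$$C\big(K^{-4}+\|\widetilde{\mathbf B}-\mathbf B\mathbf Q\|^2\big)+\sigma^2(K+1)^d/n .$$

With $K\asymp n^{1/(d+4)}$, this is $O_P(n^{-4/(d+4)})$ by Theorem 4. The conditional Markov inequality completes the proof. $\square$

**Proof of Proposition 1.** By Kronecker's theorem, the points $\lambda\beta$ with $\lambda$ beyond any given bound are dense modulo $2\pi$. Choose $\lambda\to\infty$ so that $\sin(\lambda\beta_j)\to0$ for $j\in S$ and $\sin(\lambda\beta_j)\to1$ for $j\notin S$. Put $s_j=\sin(\lambda\beta_j)/(\lambda\beta_j)$ and $G(x)=\cos(\lambda\beta^\top x)$. By (A.1),

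$$P_RG(x)=\operatorname{Re}\sum_{|T|\le R}\ \prod_{j\in T}\big(e^{\mathrm i\lambda\beta_jx_j}-s_j\big)\prod_{j\notin T}s_j .$$

The coefficient $c=\prod_{j\notin S}s_j$ satisfies $|c|\asymp\lambda^{R-p}$. If $T\ne S$ and $|T|\le R$, the complement of $T$ has at least $p-R$ elements, one of which lies in $S$. So $\prod_{j\notin T}s_j=o(|c|)$. Each product over $j\in T$ has gradient $O(\lambda)$. Hence, uniformly in $x$,

$$(c\lambda)^{-1}(P_RG)'(x)=-\beta^S\sin(\lambda x^\top\beta^S)+o(1).$$

Since $\mathsf E\sin^2(\lambda X^\top\beta^S)\to1/2$, we obtain $(c\lambda)^{-2}\boldsymbol\Sigma_R(G)\to\beta^S(\beta^S)^\top/2$. The leading eigenvalue of the limit is simple, and the claim follows. $\square$
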